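\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{On the Number of Gromov Matrices Needed to Approximate All Trees of Bounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gromov method of Ji, Tang and Tay approximates an unknown tree by convex or G-convex combinations of the Gromov matrices of some starting trees. We determine how many starting trees are needed to approximate every tree, when all trees have the same $n$ base nodes and depth at most one. One matrix achieves root-mean-square error $1/2$. For any fixed smaller error, the number needed is $\exp(\Theta(n))$ with convex combinations and $\exp(\Theta(n/\ln n))$ with G-convex combinations. More generally, for a fixed number $r$ of rounds of G-convex combination, and for errors $\varepsilon\ge 1/n$ bounded below $1/2$, the logarithm of this number has order $n\ln^{r+1}(1/\varepsilon)/\ln^r n$. For a fixed error below $1/2$, the number of rounds needed for polynomially many starting trees to suffice is $(1+o(1))\ln n/\ln\ln n$. The bounds for fixed error and fixed $r$ also hold among the breadth-first search trees of a suitable graph.
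\end{abstract}
\begin{IEEEkeywords}
Gromov matrix, G-convex combination, single linkage, metric entropy, network inference
\end{IEEEkeywords}

\section{Introduction}
Many estimators for diffusion on a network depend on the tree along which the diffusion travelled. This tree is rarely observed, and a breadth-first search (BFS) tree is often used in its place \cite{Shah}. Building on \cite{TJT}, Ji, Tang and Tay \cite{JTT} proposed the \emph{Gromov method}, which has three steps:
\begin{enumerate}[(i)]
\item A few starting trees are chosen and encoded by their Gromov matrices.
\item Convex combinations of these matrices are formed. If a tree is required, the entries are raised until the result is again a Gromov matrix, called a \emph{G-convex combination}.
\item The estimator is optimized or averaged over the resulting family.
\end{enumerate}

\begin{Example}\label{ex:study}
In \cite[Section IV-B]{JTT}, G-convex combinations of two BFS trees are combined in a second round with a diagonal matrix. The family is judged by its $L^2$ distance $d$ to the Gromov matrix of the true propagation tree. If $d_0$ is the distance achieved by one BFS tree, the reported ratios $(d_0-d)/d$ reach about $0.33$.
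\end{Example}

The choice of the starting trees is left open in \cite{JTT}. In this paper, we ask what the best possible choice can achieve: how many starting trees are needed for the family to come close to every tree? We take all trees, including the starting ones, to have $n$ base nodes and depth at most $1$, and we use the root-mean-square error of the matrix entries.

For a fixed error below the trivial value $1/2$, the answer is $\exp(\Theta(n))$ for convex combinations and $\exp(\Theta(n/\ln n))$ for G-convex combinations. Thus no small set of starting trees has a nontrivial worst-case guarantee. At the same time, the two kinds of combination, which \cite[Section IV-A]{JTT} expects to approximate comparably well, differ by an unbounded factor in the exponent. Each of a fixed number of further rounds gains exactly one more factor $\Theta(\ln n)$. We also find the order of the dependence on the error, and the number of rounds after which polynomially many trees suffice.

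We know of no earlier bounds on these quantities. G-convex combination is single linkage clustering \cite{CM} applied to an average, and for partitions it is the evidence accumulation rule of Fred and Jain \cite{FJ}. The closest quantitative result we know is due to Balcan, Dick and Lang \cite{BDL}. They show that, for a mixture of $k$ metrics, $O(n^4)$ hyperplanes in the space of weights determine the order of all distances. This allows $n^{O(k)}$ tree topologies, so that counting topologies gives only $k=\Omega(n)$. Probabilistic tree embeddings \cite{FRT} and tree covers \cite{BFN} address a different question, as their trees are chosen after the target is known.

Our lower bounds use Maurey's sampling argument \cite{Pisier} and its multiscale form, familiar from entropy estimates for convex hulls \cite{CKP}. Our construction uses an idea found in the VC-dimension lower bound of Sabato and Tishby \cite[Theorem 7]{ST}: one pointer into a table of size $m$ can set $\log_2 m$ labels through a maximum. We implement such pointers with trees, using universal hashing \cite{CW}, in a way that can be iterated.

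Section~\ref{sec:main} gives the definitions and the main theorems. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:app} treats BFS trees, and Section~\ref{sec:con} concludes. Three technical proofs are deferred to the appendices.

\emph{Notations:} We write $[q]=\{1,\ldots,q\}$, $J$ for the all-ones matrix, and $\conv$ for the convex hull. The Frobenius norm and inner product are $\norm{\cdot}_F$ and $\langle\cdot,\cdot\rangle$, and $\norm{\cdot}_\infty$ is the largest absolute value of an entry. Matrix inequalities are entrywise. We often write a convex combination as $\E Y$, where $Y$ is a random matrix with finitely many values.

\section{Iterated G-convex Combinations and the Main Results}\label{sec:main}

Let $T$ be a weighted tree with base vertex (root) $s$ and a base set $V$ of $n$ nodes. Its Gromov matrix has entries
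\[
M(u,v)=\tfrac12\big(d_T(u,s)+d_T(v,s)-d_T(u,v)\big),\qquad u,v\in V.
\]
This is the distance from $s$ to the lowest common ancestor of $u$ and $v$. The \emph{depth} is $\max_u M(u,u)$.

Let $\G_n$ be the set of symmetric $V\times V$ matrices with entries in $[0,1]$ such that
\begin{equation}\label{eq:three}
M(u,v)\ge\min\{M(u,w),M(w,v)\}\qquad\text{for all }u,v,w\in V.
\end{equation}
By \cite[Theorem 1]{JTT}, these are the Gromov matrices of depth at most $1$, if base nodes may coincide with each other or with $s$. Such coincidences can be removed by attaching short pendant edges and rescaling, which changes the entries by an arbitrarily small amount. The $0$--$1$ matrix of an equivalence relation on $V$ belongs to $\G_n$. We call it a \emph{partition matrix}.

For a real symmetric matrix $A$, define
\[
\Gamma(A)(u,v)=\max_{u=x_0,x_1,\ldots,x_l=v}\ \min_{1\le i\le l}A(x_{i-1},x_i),
\]
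where the maximum is over all walks of length $l\ge1$. This is the matrix reached by repeatedly raising entries that violate \eqref{eq:three}. If $A$ is a convex combination of Gromov matrices, then $\Gamma(A)$ is their G-convex combination, in the form given in \cite[Appendix C]{JTT}. The following facts are standard.

\begin{Lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $\Gamma$ maps $\conv\G_n$ into $\G_n$ and fixes every member of $\G_n$.
\item If $A\le B+cJ$, then $\Gamma(A)\le\Gamma(B)+cJ$. Hence $\norm{\Gamma(A)-\Gamma(B)}_\infty\le\norm{A-B}_\infty$.
\item Every $M\in\G_n$ is positive semidefinite.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Concatenating walks shows that $\Gamma(A)$ satisfies \eqref{eq:three}, and applying \eqref{eq:three} along a walk gives $\Gamma(M)=M$. Part (b) is immediate from the definition. For (c), the relation $M(u,v)>t$ is symmetric and transitive, so its indicator matrix is a sum of all-ones principal blocks. Integrating over $t\in[0,1]$ gives $M$.
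\end{IEEEproof}

\begin{Definition}
For a finite set $\F\subset\G_n$, let
\[
\Gamma_0(\F)=\F,\qquad \Gamma_{r+1}(\F)=\{\Gamma(A):A\in\conv\Gamma_r(\F)\}.
\]
A set of matrices is \emph{$\varepsilon$-dense} if, for every $N\in\G_n$, it contains a $Z$ with $\norm{N-Z}_F\le\varepsilon n$. Let $k_r(n,\varepsilon)$ be the least size of a set $\F\subset\G_n$ for which $\Gamma_r(\F)$ is $\varepsilon$-dense. Define $k_{\rm cv}(n,\varepsilon)$ in the same way with $\conv\F$ in place of $\Gamma_r(\F)$.
\end{Definition}

Thus $k_0$ refers to a plain list of trees, and $k_{\rm cv}$ and $k_1$ refer to the two versions of the Gromov method. Example~\ref{ex:study} uses two rounds. Clearly $k_{r+1}\le k_r$ and $k_{\rm cv}\le k_0$. For $\varepsilon\ge1/2$ all these numbers equal $1$, because $\{J/2\}$ is $\varepsilon$-dense.

\begin{Theorem}\label{thm:main}
Fix an integer $r\ge0$ and $\varepsilon_0\in(0,1/2)$. For all sufficiently large $n$ and all $\varepsilon\in[1/n,\varepsilon_0]$,
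\[
\ln k_r(n,\varepsilon)=\Theta\left(\frac{n\ln^{r+1}(1/\varepsilon)}{\ln^r n}\right),
\qquad
\ln k_{\rm cv}(n,\varepsilon)=\Theta\big(n\ln(1/\varepsilon)\big).
\]
The implied constants depend only on $r$ and $\varepsilon_0$.
\end{Theorem}

\begin{Theorem}\label{thm:rounds}
Fix $\varepsilon\in(0,1/2)$ and let $n\to\infty$.
\begin{enumerate}[(a)]
\item If $r=r(n)$ satisfies $k_r(n,\varepsilon)\le\exp(n^{o(1)})$, then $r\ge(1-o(1))\ln n/\ln\ln n$.
\item There is an $r=(1+o(1))\ln n/\ln\ln n$ with $k_r(n,\varepsilon)\le n^{5+o(1)}$.
\end{enumerate}
\end{Theorem}

A common bound on the depth is natural, since all BFS trees rooted at $s$ have the same depth. The next example shows that it cannot simply be dropped.

\begin{Example}
Take as starting matrices $0$ and the $\binom n2$ matrices $n(e_u+e_v)(e_u+e_v)^{\mathsf T}$ of depth $n$, where $e_u$ is a coordinate vector. Given $N\in\G_n$, list $V$ in depth-first order as $v_1,\ldots,v_n$. Then $N(v_i,v_j)=\min_{i\le l<j}N(v_l,v_{l+1})$ for $i<j$. Give weight $N(v_l,v_{l+1})/n$ to the matrix of the pair $\{v_l,v_{l+1}\}$, and the remaining weight to $0$. The G-convex combination equals $N$ off the diagonal, and its Frobenius distance from $N$ is at most $2\sqrt n$.
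\end{Example}

\section{Lower Bounds}\label{sec:lower}

In this section, $n\ge2$ and $\F\subset\G_n$ has $k$ elements. We first treat all errors below $1/2$, and then obtain the dependence on $\varepsilon$ by a second argument.

\subsection{Errors Below One Half}

\begin{Lemma}\label{lem:cover}
There is an absolute constant $C$ with the following property. If $m\ge1$ and $0\le r\le2^m$ are integers, then $\Gamma_r(\F)$ is covered by at most $\exp\big(4^m(Cm^3\ln n)^r\ln k\big)$ balls of radius $r2^{-m}$ in the norm $\norm{\cdot}_\infty$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cover}.
\end{IEEEproof}

\begin{Proposition}\label{prop:sign}
Let $r\ge0$, $0<\delta<1$ and $m=\lceil\log_2(4(r+1)/\delta)\rceil$. For $\sigma$ uniform in $\{\pm1\}^V$,
\[
\Prob\big(\sigma^{\mathsf T}Z\sigma>\delta n^2\text{ for some }Z\in\conv\Gamma_r(\F)\big)
\le\sqrt2\exp\Big(4^m(Cm^3\ln n)^r\ln k-\frac{\delta n}{8}\Big).
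\]
\end{Proposition}
\begin{IEEEproof}
If $x$ is a unit vector and $\xi$ is an independent standard Gaussian variable, then
\[
\E e^{(x^{\mathsf T}\sigma)^2/4}=\E e^{\xi x^{\mathsf T}\sigma/\sqrt2}\le\E e^{\xi^2/4}=\sqrt2.
\]
Any $M\in\G_n$ is positive semidefinite with trace at most $n$. So $M/n$ is a convex combination of $0$ and matrices $xx^{\mathsf T}$ with $x$ a unit vector. Convexity gives $\E\exp(\sigma^{\mathsf T}M\sigma/(4n))\le\sqrt2$, and hence
\[
\Prob(\sigma^{\mathsf T}M\sigma>\delta n^2/2)\le\sqrt2\,e^{-\delta n/8}.
\]

By linearity, it suffices to consider $Z\in\Gamma_r(\F)$. Choose a member of $\Gamma_r(\F)$ in each ball of Lemma~\ref{lem:cover} that contains one. Every $Z$ satisfies $\norm{Z-M}_\infty\le2r2^{-m}\le\delta/2$ for some chosen $M$, so $\sigma^{\mathsf T}Z\sigma\le\sigma^{\mathsf T}M\sigma+\delta n^2/2$. A union bound over the chosen matrices finishes the proof.
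\end{IEEEproof}

The partition matrix $N_\sigma=(J+\sigma\sigma^{\mathsf T})/2$ satisfies $\sigma^{\mathsf T}N_\sigma\sigma\ge n^2/2$. Therefore $\sigma^{\mathsf T}Z\sigma\le\delta n^2$ implies $\norm{N_\sigma-Z}_F\ge(1/2-\delta)n$. Let $\varepsilon<1/2$ and $\delta=(1/2-\varepsilon)/2$. If every $N_\sigma$ is within Frobenius distance $\varepsilon n$ of $\conv\Gamma_r(\F)$, then the probability in Proposition~\ref{prop:sign} is $1$, so
\begin{equation}\label{eq:low}
4^m(Cm^3\ln n)^r\ln k\ \ge\ \delta n/8-\ln\sqrt2 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rounds}(a)]
We may assume $r\le\ln n$, so that $m=O(\ln\ln n)$. Taking logarithms in \eqref{eq:low} and using $\ln k\le n^{o(1)}$ gives $(1+o(1))\,r\ln\ln n\ge(1-o(1))\ln n$.
\end{IEEEproof}

\subsection{Small Errors}

\begin{Lemma}\label{lem:part}
Let $n^{-1/4}\le\eta\le1/200$. If every partition matrix is within Frobenius distance $\eta n$ of $\conv\F$, then $k\ge\frac12(200\eta)^{-n/32}$.
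\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:part}.
\end{IEEEproof}

To apply this to G-convex combinations, we round them to a short list of partitions. The rounding only has to be correct on entries that are very close to $0$ or $1$.

\begin{Lemma}\label{lem:round}
Let $0<\theta\le1/16$, $g=\lceil8\ln n/\ln(1/\theta)\rceil$ and $\theta_j=\theta^j/3$. For each $j\ge0$, there is a set $\mathcal P_j$ of at most $k^{g^j}$ partition matrices such that every $Z\in\Gamma_j(\F)$ has a $P_Z\in\mathcal P_j$ with
\[
|Z(u,v)-P_Z(u,v)|<1-\theta_j\qquad\text{for all }u\ne v.
\]
\end{Lemma}
\begin{IEEEproof}
For $j=0$, put distinct $u$ and $v$ in the same class when $Z(u,v)\ge1/2$. By \eqref{eq:three}, this defines a partition.

For the induction step, let $Z=\Gamma(A)$, where $A=\E Y$ and $Y$ takes values in $\Gamma_j(\F)$. Call a pair $u\ne v$ \emph{low} if $A(u,v)\le\theta_{j+1}$, and \emph{high} if $A(u,v)\ge1-\theta_{j+1}$. The event $P_Y(u,v)=1$ implies $Y(u,v)>\theta_j$. For a low pair it therefore has probability at most $\theta$, by Markov's inequality. Likewise, for a high pair, $P_Y(u,v)=0$ has probability at most $\theta$.

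Draw $g$ independent copies of $P_Y$, and join two nodes if they share a class in more than half of the copies. A given low pair is joined, or a given high pair is not joined, with probability at most $2^g\theta^{g/2}\le\theta^{g/4}\le n^{-2}$. So some $g$-tuple from $\mathcal P_j$ gives a graph that contains all high pairs and no low pair. Let $P_Z$ be the partition into its connected components. There are at most $|\mathcal P_j|^g$ possibilities for $P_Z$.

If $P_Z(u,v)=1$, some path from $u$ to $v$ has no low pair, so $Z(u,v)>\theta_{j+1}$. If $P_Z(u,v)=0$, no path from $u$ to $v$ consists of high pairs, so $Z(u,v)<1-\theta_{j+1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Write $L=\ln(1/\varepsilon)\le\ln n$, and let $\varepsilon_1>0$ be a sufficiently small constant depending on $r$. If $\varepsilon_1\le\varepsilon\le\varepsilon_0$, then $L=\Theta(1)$. The bounds follow from \eqref{eq:low} for the error $\varepsilon_0$, with $r=0$ in the case of $k_{\rm cv}$.

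Now let $\varepsilon<\varepsilon_1$ and put $\eta=3\varepsilon^{1/4}\in[n^{-1/4},1/200]$. Lemma~\ref{lem:part} gives $\ln k_0\ge\ln k_{\rm cv}=\Omega(nL)$. For $r\ge1$, suppose that $\Gamma_r(\F)$ is $\varepsilon$-dense, and apply Lemma~\ref{lem:round} with $\theta=\varepsilon^{1/(2r)}$. Then $g\le17r\ln n/L$.

Given a partition matrix $N$, choose $Z\in\Gamma_r(\F)$ with $\norm{Z-N}_F\le\varepsilon n$. At every entry where $P_Z$ and $N$ differ, $Z$ and $N$ differ by more than $\theta_r=\sqrt\varepsilon/3$. Hence $\norm{P_Z-N}_F\le3\sqrt\varepsilon\,n\le\eta n$. Applying Lemma~\ref{lem:part} to $\mathcal P_r$ gives $g^r\ln k=\Omega(nL)$, as required.
\end{IEEEproof}

\section{A Matching Construction}\label{sec:upper}

We first reduce a tree to a small template and one label per node. The labels account for almost all of the information in this description. Each round will then replace a block of labels by one hash value.

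A \emph{$q$-template} is a matrix $K\in\G_q$ with unit diagonal whose entries are multiples of $1/q$. There are at most $(q+1)^{q^2}$ of them. For a map $\phi$ from $V$ to the index set of a matrix $K$, write $K[\phi](u,v)=K(\phi(u),\phi(v))$. If $K$ satisfies \eqref{eq:three}, so does $K[\phi]$.

\begin{Lemma}\label{lem:template}
Let $3\le q\le n$ and $N\in\G_n$. There are a $q$-template $K$ and a map $\lambda:V\to[q]$ with $\norm{N-K[\lambda]}_F^2\le21n^2/q$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:template}.
\end{IEEEproof}

We also need small hash families, obtained by the usual sampling argument (cf.\ \cite{Newman}).

\begin{Lemma}\label{lem:hash}
For a finite nonempty set $W$ and $q\ge2$, there is a list of $\lceil6q\ln(|W|+q)\rceil$ maps $W\to[q]$ such that a uniformly chosen member $h$ satisfies
\[
\Prob(h(w)=h(w'))\le2/q,\qquad\Prob(h(w)=y)\le2/q
\]
for all distinct $w,w'\in W$ and all $y\in[q]$.
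\end{Lemma}
\begin{IEEEproof}
Choose $g=\lceil6q\ln(|W|+q)\rceil$ maps independently and uniformly. By the Chernoff bound, each requirement fails with probability at most $e^{-g/(3q)}\le(|W|+q)^{-2}$. There are fewer than $(|W|+q)^2$ requirements.
\end{IEEEproof}

The idea is to reserve a small fraction of the nodes as a table of all possible blocks of labels. A node and its correct table entry have the same hash value for every hash function, whereas a wrong entry rarely agrees with it. After averaging, the node is therefore strongly linked to its correct entry. A chain of reserved nodes links that entry to the place where the node belongs, and $\Gamma$ follows the chain.

\begin{Proposition}\label{prop:build}
Let $r\ge0$, $3\le q_0\le n$, $q_1,\ldots,q_r\ge2$ and $b_1,\ldots,b_r\ge1$ be integers. Put $B_j=b_1\cdots b_j$, with $B_0=1$, and suppose that
\[
H:=\sum_{j=1}^rB_j\,q_{j-1}^{b_j}\,(q_j+1)\le n.
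\]
Then there is a set $\F\subset\G_n$ of matrices with unit diagonal such that
\begin{equation}\label{eq:size}
|\F|\le(q_0+1)^{q_0^2}\;q_r^{\lceil n/B_r\rceil}\prod_{j=1}^r q_j\big\lceil6q_j\ln(q_{j-1}^{b_j}+q_j)\big\rceil,
\end{equation}
and $\Gamma_r(\F)$ is $\varepsilon$-dense whenever
\begin{equation}\label{eq:err}
\varepsilon\ge\Big(\frac{21}{q_0}+\frac{2H}{n}\Big)^{1/2}+\sum_{j=1}^r\frac2{q_j}.
\end{equation}
\end{Proposition}
\begin{IEEEproof}
\emph{Step 1: Nodes and sites.} Let $W_j=[q_{j-1}]^{b_j}$ and $I_j=[b_1]\times\cdots\times[b_j]$, where $I_0$ consists of the empty tuple. Name $H$ nodes of $V$ by the tuples
\[
(j,p,w,t),\qquad1\le j\le r,\quad p\in I_j,\quad w\in W_j,\quad0\le t\le q_j.
\]
We call such a node a \emph{helper of round $j$}. The other nodes are \emph{ordinary}, and receive distinct addresses $(i_1,\ldots,i_{r+1})\in I_r\times[\lceil n/B_r\rceil]$. These choices do not depend on the target.

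A \emph{site of level $j$} is a triple $(j,p,y)$ with $0\le j\le r$, $p\in I_j$ and $y\in[q_j]$. We identify the sites of level $0$ with $[q_0]$. Given a target $N\in\G_n$, take $K$ and $\lambda$ from Lemma~\ref{lem:template} with $q=q_0$. Extend $K$ to all sites by a direct sum with an identity matrix. This preserves \eqref{eq:three}.

\emph{Step 2: The matrices.} For $1\le j\le r$, choose $h_j:W_j\to[q_j]$ from a fixed list given by Lemma~\ref{lem:hash}, and choose $\tau_j\in\{0,\ldots,q_j-1\}$. Let $f_0$ send the address of an ordinary node $u$ to $\lambda(u)$, and send unused addresses to $1$. Define recursively
\[
w_j(i_{j+1},\ldots,i_{r+1})=\big(f_{j-1}(i,i_{j+1},\ldots,i_{r+1})\big)_{i\in[b_j]}\in W_j,\qquad f_j=h_j\circ w_j.
\]

The nodes \emph{active in round $j$} are the ordinary nodes and the helpers of round $j$. Each has a \emph{key} in $I_j\times W_j$. The helper $(j,p,w,t)$ has key $(p,w)$. The ordinary node with address $(i_1,\ldots,i_{r+1})$ has key $\big((i_1,\ldots,i_j),\,w_j(i_{j+1},\ldots,i_{r+1})\big)$. To a key $(p,w)$, where $p=(p',i)$ with $i\in[b_j]$, we attach
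\[
\text{the old site }(j-1,p',w(i))\qquad\text{and}\qquad\text{the new site }(j,p,h_j(w)).
\]
The keys of round $j$ and their old sites do not depend on $(h_j,\tau_j)$.

Let $\phi_0$ place each ordinary node $u$ at $\lambda(u)$, and each helper at the old site of its key. Obtain $\phi_j$ from $\phi_{j-1}$ by moving every ordinary node, and every helper $(j,p,w,t)$ with $t>\tau_j$, to the new site of its key in round $j$. Thus $\phi_j$ places an ordinary node at $(j,(i_1,\ldots,i_j),f_j(i_{j+1},\ldots,i_{r+1}))$. It follows that $\phi_{j-1}$ places every node active in round $j$ at the old site of its key.

Put $Y_j=K[\phi_j]\in\G_n$. Let $\F$ be the set of all matrices $Y_r$, over all targets and all choices. The matrix $Y_r$ is determined by $K$, the pairs $(h_j,\tau_j)$, and the map $f_r:[\lceil n/B_r\rceil]\to[q_r]$. This proves \eqref{eq:size}.

\emph{Step 3: Undoing one round.} Fix the target and the choices in the rounds before $j$. Let $A=\E Y_j$, with $h_j$ and $\tau_j$ uniform and independent. We claim that
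\begin{equation}\label{eq:undo}
\norm{\Gamma(A)-Y_{j-1}}_\infty\le2/q_j.
\end{equation}

Fix $u,v$ and consider the event $Y_j(u,v)>Y_{j-1}(u,v)$. In this event, $u$ and $v$ were at different sites before round $j$, and at least one of them has moved to a site of level $j$. As $Y_j(u,v)>0$, both are now at that site. If both are active, then both have moved, and their keys are $(p,w)$ and $(p,w')$ with $w\ne w'$ and $h_j(w)=h_j(w')$. If only one is active, with key $(p,w)$, then $h_j(w)$ equals a fixed value given by the site of the other. In either case the event has probability at most $2/q_j$. Hence $A\le Y_{j-1}+(2/q_j)J$, and Lemma~\ref{lem:basic} gives $\Gamma(A)\le Y_{j-1}+(2/q_j)J$.

For the other direction, let $u^*=(j,p,w,0)$ if $u$ is active with key $(p,w)$, and let $u^*=u$ otherwise. The node $u^*$ does not move in round $j$, and $\phi_{j-1}(u^*)=\phi_{j-1}(u)$. Hence $A(u^*,v^*)=Y_{j-1}(u,v)$. Under $\phi_j$, the helpers $(j,p,w,t)$ and $(j,p,w,t+1)$ share a site unless $\tau_j=t$. An ordinary node with key $(p,w)$ always shares a site with $(j,p,w,q_j)$. So each $u$ is joined to $u^*$ by a walk on which $A\ge1-1/q_j$. The walk from $u$ through $u^*$ and $v^*$ to $v$ gives
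\[
\Gamma(A)(u,v)\ge\min\{1-1/q_j,\;Y_{j-1}(u,v)\}\ge Y_{j-1}(u,v)-1/q_j.
\]
This proves \eqref{eq:undo}.

\emph{Step 4: The error.} By \eqref{eq:undo}, Lemma~\ref{lem:basic}(b) and downward induction on $j$, every $Y_j$ is within $\sum_{l>j}2/q_l$ of a member of $\Gamma_{r-j}(\F)$ in $\norm{\cdot}_\infty$. The matrix $Y_0$ agrees with $K[\lambda]$ outside the rows and columns of the helpers. Therefore $\norm{N-Y_0}_F^2\le21n^2/q_0+2Hn$, and the triangle inequality gives the bound in \eqref{eq:err}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Since $k_{\rm cv}\le k_0$, it suffices to bound $k_r$. Write $L=\ln(1/\varepsilon)$. First suppose that $\varepsilon\ge n^{-1/10}$. For all $j$, take
\[
q_j=q=\lceil200(r+1)/\varepsilon^2\rceil,\qquad b_j=b=\lfloor\ln n/(2\ln q)\rfloor.
\]
Then $q=O(n^{1/5})$ and $\ln q=\Theta(L)$. For large $n$ we have $b\ge2$, so $b=\Theta(\ln n/L)$. Moreover,
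\[
H\le rb^r\sqrt n\,(q+1)\le n^{7/10+o(1)}=o(\varepsilon^2n),
\]
so \eqref{eq:err} holds. By \eqref{eq:size},
\[
\ln|\F|\le\lceil n/b^r\rceil\ln q+n^{2/5+o(1)}=O(nL^{r+1}/\ln^rn).
\]

If $1/n\le\varepsilon<n^{-1/10}$, then $L=\Theta(\ln n)$, and it suffices to show $\ln k_0=O(n\ln n)$. Rounding entries down to multiples of $1/n$ preserves \eqref{eq:three}, so the rounded matrices form an $\varepsilon$-dense subset of $\G_n$. To count them, order $V$. For each node $u$ other than the first, let $v<u$ maximize $M(u,v)$. By \eqref{eq:three}, $M(u,w)=\min\{M(u,v),M(v,w)\}$ for all $w<u$. So $M$ is determined by its diagonal and the pairs $(v,M(u,v))$, and there are at most $(n+1)^{3n}$ rounded matrices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rounds}(b)]
Let $a\ge4$ be a large integer depending only on $\varepsilon$. For $l\ge a$, put
\[
\beta(l)=a!\prod_{i=a+1}^l\lfloor i/4\rfloor,\qquad\text{so that}\qquad l!/8^l\le\beta(l)\le l!.
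\]
Let $R$ be the largest integer with $\beta(R)\le n$. Then $R\ln R=(1+o(1))\ln n$, so $r:=R-a=(1+o(1))\ln n/\ln\ln n$.

Take $q_0=a$. For $1\le j\le r$, write $l=R+1-j$, and take $b_j=\lfloor l/4\rfloor$ and $q_j=l^2$. Then $q_{j-1}\le(l+1)^2$ and $B_j=\beta(R)/\beta(l-1)\le8^ln/(l-1)!$. Hence
\[
\frac Hn\le\sum_{l>a}\frac{8^l(l+1)^{l/2}(l^2+1)}{(l-1)!},\qquad\sum_{j=1}^r\frac2{q_j}\le\frac2a.
\]
The first bound is a tail of a convergent series. So $H\le n$ and \eqref{eq:err} hold when $a$ is large enough.

The first factor in \eqref{eq:size} is a constant. By the maximality of $R$, we have $n/B_r=O(R)$. As $q_r=(a+1)^2$, the second factor is $e^{O(R)}=n^{o(1)}$. The remaining product has at most $R$ factors, each $O(R^5\ln R)$, so it is at most $n^{5+o(1)}$.
\end{IEEEproof}

\section{Applications to BFS Trees}\label{sec:app}

\subsection{BFS Trees of a Single Graph}

In network inference, both the starting trees and the target come from one graph. This restriction does not change the worst case. Let $G_{n,D}$ consist of a root $s$ followed by $D$ layers of $n$ nodes. Join $s$ to the whole first layer, and join consecutive layers completely. Take the last layer as base set. Let $\mathcal B\subset\G_n$ be the set of Gromov matrices of the BFS trees rooted at $s$, divided by $D$.

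\begin{Corollary}
Fix $r\ge0$ and $\varepsilon\in(0,1/2)$, and let $D$ be sufficiently large in terms of $\varepsilon$. As $n\to\infty$, the least size of a set $\F\subset\mathcal B$ such that every member of $\mathcal B$ is within Frobenius distance $\varepsilon n$ of $\Gamma_r(\F)$ is $\exp(\Theta(n/\ln^rn))$. With $\conv\F$ in place of $\Gamma_r(\F)$, it is $\exp(\Theta(n))$.
\end{Corollary}
\begin{IEEEproof}
Let $M\in\G_n$ have unit diagonal. For $1\le i<D$, assign the classes of the relation $M(u,v)\ge i/D$ to distinct nodes of layer $i$. Attach each class, and each base node, to the class containing it in the previous layer. Attach the first layer to $s$, and each unused node of a later layer to any node of the previous layer. This BFS tree gives a member of $\mathcal B$ within $1/D$ of $M$ in $\norm{\cdot}_\infty$.

For the upper bounds, apply this rounding to the family of Proposition~\ref{prop:build} for the error $\varepsilon/2$, and use Lemma~\ref{lem:basic}(b). For the lower bounds, apply it to the matrices $N_\sigma$, and use \eqref{eq:low} for a fixed error between $\varepsilon+1/D$ and $1/2$.
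\end{IEEEproof}

\subsection{The Improvement Ratio for a Random Target}

The obstruction also affects typical targets in a sparse graph. Let $G$ have a root $s$ adjacent to two nodes $a$ and $b$, and $n-2$ further nodes, each adjacent to $a$ and $b$. The base set consists of all nodes except $s$. Every spanning tree of $G$ has depth at most $4$. We bound the ratio of Example~\ref{ex:study} when the target is a uniformly random BFS tree.

\begin{Corollary}
Fix $r\ge0$. Let $\F$ be any set of $\exp(o(n/\ln^rn))$ Gromov matrices of depth at most $4$, and let $M_0$ be the Gromov matrix of a BFS tree of $G$. Let $M$ be that of a uniformly random BFS tree, independent of $\F$. Put $d_0=\norm{M-M_0}_F$ and $d=\inf\{\norm{M-Z}_F:Z\in\conv\Gamma_r(\F)\}$. With probability $1-o(1)$,
\[
d\ge(1/2-o(1))n\qquad\text{and}\qquad(d_0-d)/d\le\sqrt2-1+o(1).
\]
\end{Corollary}
\begin{IEEEproof}
Let $\sigma$ equal $1$ on $a$ and its children, and $-1$ on $b$ and its children. Then $M-N_\sigma$ is a fixed nonnegative diagonal matrix, so $\sigma^{\mathsf T}M\sigma\ge n^2/2$. The vector $\sigma$ is uniform conditioned on an event of probability $1/4$. For any fixed $\delta\in(0,1)$, Proposition~\ref{prop:sign} applied to $\frac14\F$ therefore gives $d\ge(1/2-4\delta)n$ with probability $1-o(1)$. Finally, if $\sigma_0$ is the sign vector of $M_0$, then $d_0^2=(n^2-(\sigma^{\mathsf T}\sigma_0)^2)/2\le n^2/2$.
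\end{IEEEproof}

The constant matrix $J/2$ is at distance $(1/2+o(1))n$ from every such $M$. On this graph, optimizing over the whole family is thus asymptotically no better than a guess that ignores the target.

\section{Conclusion}\label{sec:con}

For trees with a common bound on their depth, we have determined the order of the logarithm of the number of starting trees that the Gromov method needs in order to approximate every tree. At a fixed error below $1/2$, each of a fixed number of rounds saves a factor $\Theta(\ln n)$ in this logarithm, and polynomial size is first reached after $(1+o(1))\ln n/\ln\ln n$ rounds. These results concern approximation of the Gromov matrix. They do not exclude that a few trees are enough for a particular estimator or a restricted class of networks. The leading constants in Theorem~\ref{thm:main} remain open.

\appendices

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

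We use Maurey's argument in the following form. Let $\mathcal D$ be a finite set of symmetric matrices with $\norm{\cdot}_\infty\le\beta$, and let $\eta>0$. Then every point of $\conv\mathcal D$ is within $\eta$, in $\norm{\cdot}_\infty$, of an average of $\lceil8\beta^2\eta^{-2}\ln n\rceil$ members of $\mathcal D$, with repetitions allowed. Indeed, sample the members independently according to the weights. By Hoeffding's inequality, each entry fails with probability at most $2n^{-4}$, and there are $n^2$ entries.

Put $a_j=(Cm^3\ln n)^j\ln k$. We show by induction on $j\le r$ that there are maps $\pi_0,\ldots,\pi_m$ from $\Gamma_j(\F)$ to symmetric matrices such that $\pi_i$ takes at most $\exp(4^ia_j)$ values and
\begin{equation}\label{eq:chain}
\norm{\pi_i(Y)-\pi_m(Y)}_\infty\le2^{-i},\qquad\norm{Y-\pi_m(Y)}_\infty\le j2^{-m}.
\end{equation}
For $j=r$, the values of $\pi_m$ are the required centers. For $j=0$, take every $\pi_i$ to be the identity.

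Given the maps for $j<r$, let $\Delta_0=\pi_0$ and $\Delta_l=\pi_l-\pi_{l-1}$ for $1\le l\le m$. The map $\Delta_l$ takes at most $\exp(2\cdot4^la_j)$ values. By \eqref{eq:chain}, they have norm at most $3\cdot2^{-l}$. For $l=0$, this uses $\norm{Y}_\infty\le1$ and $j\le2^m$.

For each $Z\in\Gamma_{j+1}(\F)$, fix a representation $Z=\Gamma(\E Y)$ with $Y$ taking values in $\Gamma_j(\F)$, and put $X=\E\pi_m(Y)$. Fix $0\le i\le m$ and let $i'=\min\{i+2,m\}$. Then
\[
\Big\lVert X-\sum_{l=0}^{i'}\E\Delta_l(Y)\Big\rVert_\infty\le2^{-i-2},
\]
the left side being $0$ if $i'=m$. Approximate each $\E\Delta_l(Y)$ within $2^{-i-2}/(m+1)$ by an average of
\[
g_l=\lceil72(m+1)^24^{i+2-l}\ln n\rceil\le144(m+1)^24^{i+2-l}\ln n
\]
values of $\Delta_l$. The sum $X_i$ of these averages satisfies $\norm{X-X_i}_\infty\le2^{-i-1}$. As $Z$ varies, the logarithm of the number of possible $X_i$ is at most
\[
\sum_{l=0}^{i'}2\cdot4^la_jg_l\le4608(m+1)^3\,4^ia_j\ln n\le4^ia_{j+1},
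\]
if $C=8\cdot4608$. Define $\pi_i'(Z)=\Gamma(X_i)$. By Lemma~\ref{lem:basic}(b),
\[
\norm{\pi'_i(Z)-\pi'_m(Z)}_\infty\le2^{-i-1}+2^{-m-1}\le2^{-i},\qquad
\norm{Z-\pi'_m(Z)}_\infty\le j2^{-m}+2^{-m-1}.
\]
So \eqref{eq:chain} holds for $j+1$, which completes the induction.

\section{Proof of Lemma~\ref{lem:part}}\label{app:part}

Let $Q=\lfloor1/(4\eta^2)\rfloor$, so that $1/(8\eta^2)\le Q\le\sqrt n/4$. Choose $\lambda:V\to[Q]$ uniformly, and let $N$ be the partition matrix of its fibers. Call $\lambda$ \emph{balanced} if every fiber has at most $2n/Q$ nodes. By Chebyshev's inequality and a union bound, this has probability at least $1-Q^2/n\ge1/2$. Call $M\in\F$ \emph{sparse} if its mean entry is at most $8\eta$.

We first show that every balanced $\lambda$ has a sparse $M\in\F$ with
\begin{equation}\label{eq:fit}
\langle M,N\rangle\ge n^2/(4Q).
\end{equation}
Let $\nu=\norm{N}_F^2$, which is also the sum of the entries of $N$. Then $n^2/Q\le\nu\le2n^2/Q$. Choose $A=\E M$, with $M$ taking values in $\F$, such that $\norm{A-N}_F\le\eta n\le\sqrt\nu/2$. By the Cauchy--Schwarz inequality, $\langle A,N\rangle\ge\nu/2$. Since $\langle M,N\rangle\le\nu$ always holds, we have $\langle M,N\rangle\ge\nu/4$ with probability at least $1/3$. The mean entry of $A$ is at most $2/Q+\eta\le2\eta$, so $M$ fails to be sparse with probability at most $1/4$. Some $M$ is therefore sparse and satisfies \eqref{eq:fit}.

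Now fix a sparse $M$, order $V$, and put
\[
X_u=\min\Big\{1,\ \frac Q{2n}\sum_{v<u}M(u,v)N(u,v)\Big\}.
\]
Given the labels of all $v<u$, the mean of $X_u$ is at most $p_u=\sum_{v<u}M(u,v)/(2n)$. Sparsity gives $\sum_up_u\le2\eta n$. If $\lambda$ is balanced, the truncation at $1$ has no effect, and \eqref{eq:fit} implies
\[
\sum_uX_u\ge\frac Q{4n}\Big(\frac{n^2}{4Q}-n\Big)\ge\frac n{32}.
\]
Let $z=1/(64\eta)>1$. As $z^x\le1+zx$ on $[0,1]$, successive conditioning gives
\[
\E z^{\sum_uX_u}\le\prod_u(1+zp_u)\le e^{n/32}.
\]
By Markov's inequality, the probability that $\lambda$ is balanced and satisfies \eqref{eq:fit} is at most $(64e\eta)^{n/32}\le(200\eta)^{n/32}$. Summing over the sparse members of $\F$ yields $k(200\eta)^{n/32}\ge1/2$.

\section{Proof of Lemma~\ref{lem:template}}\label{app:template}

Let $t=\lfloor q/3\rfloor\ge q/5$, and let $T$ be a tree with root $s$ and Gromov matrix $N$. We use a standard decomposition of $T$, counting coincident base nodes with multiplicity. Working upwards from the leaves, mark a node if its subtree contains more than $n/t$ base nodes outside the subtrees of previously marked nodes. Fewer than $t$ nodes are marked. Then mark $s$ and the lowest common ancestors of all pairs of marked nodes. The marked set now has at most $2t$ nodes and is closed under taking lowest common ancestors. Each connected component of unmarked nodes contains at most $n/t$ base nodes.

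For a node $z$, let $x(z)$ be its lowest marked ancestor, possibly $z$ itself. Let $\tilde N(u,v)$ be the distance from $s$ to the lowest common ancestor of $x(u)$ and $x(v)$. If $z$ is the lowest common ancestor of $u$ and $v$, then that of $x(u)$ and $x(v)$ is $x(z)$. Hence
\[
N(u,v)-\tilde N(u,v)=d_T(x(z),z).
\]
This vanishes unless $z$ lies in an unmarked component $U$. In that case $u$ or $v$ lies in $U$, since otherwise $z$ would be the lowest common ancestor of two marked nodes.

Fix $v$. For each unmarked component $U$ that meets the path from $s$ to $v$, let $\ell_U$ be the distance from the marked node just above $U$ to the last node of $U$ on this path. These segments have disjoint interiors, so $\sum_U\ell_U\le1$. The pairs $(u,v)$ with both $u$ and $z$ in $U$ contribute at most $\ell_Un/t$. Summing over $U$ and $v$, and allowing $u$ and $v$ to exchange roles, gives
\[
\sum_{u,v}|N(u,v)-\tilde N(u,v)|\le2n^2/t.
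\]

Split each fiber of $x$ on $V$ into as few groups as possible, each of at most $\lceil n/t\rceil\le2n/t$ nodes. There are at most $3t\le q$ groups. Number them, and let $\lambda(u)$ be the number of the group of $u$. For two distinct groups, let $K$ be the common value of $\tilde N$ between them, rounded down to a multiple of $1/q$. Set the diagonal of $K$ to $1$, and the off-diagonal entries involving unused labels to $0$. These operations preserve \eqref{eq:three}, so $K$ is a $q$-template.

At most $2n^2/t$ ordered pairs lie within a group. Therefore
\[
\sum_{u,v}|N(u,v)-K[\lambda](u,v)|\le\frac{2n^2}t+\frac{2n^2}t+\frac{n^2}q\le\frac{21n^2}q.
\]
Each summand is at most $1$, so the same bound holds for the sum of squares.

\end{document}
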